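# On the Exact Cost of Uniform Convergence in Interpolation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Sutherland and Srebro showed that, in a "junk features" regression model with noise variance $\sigma^2$, no two-sided uniform convergence bound for a consistent, sign-symmetric interpolator can fall below $3\sigma^2$. We ask what this 3 measures. We show that in Gaussian linear regression, with any covariance, dimension, target and noise level, the tightest uniform convergence bound for *every* interpolation algorithm is at least $3-o(1)$ times its true generalization gap. The minimal-norm interpolator attains this factor, for every norm. We also find the exact bound for least squares with any convex penalty. The lower bounds come from a new inequality: to leading order, a Gaussian matrix stretches any set of unit vectors at least as much as it shrinks it.

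## 1 Introduction

Predictors that fit noisy data exactly can still generalize, and this is now well understood for Gaussian linear regression [5, 14]. Whether uniform convergence can account for it has been more contentious. Nagarajan and Kolter [17] made the question precise by defining the *tightest algorithm-dependent uniform convergence bound*. This bound may know the distribution and the algorithm, and it need only cover the algorithm's typical outputs.

Zhou, Sutherland and Srebro [25] studied that bound in their junk features model, where the minimal-norm interpolator has risk tending to $\sigma^2$. By negating the junk features, they turned a typical sample into another one on which the same predictor has training error $4\sigma^2$. The tightest bound is therefore at least $3\sigma^2$.

Later work found further failures of generalization bounds [4, 11], evaluated uniform convergence over norm balls for random features [23], and proved sharp *one-sided* bounds for Gaussian data [15, 24]. To our knowledge, the value of the tightest two-sided bound has remained unknown, even in the junk features model. Is $3\sigma^2$ exact? And what replaces it for an interpolator that is not consistent?

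Sign flips suggest that the obstruction should fade as the risk $L$ grows. Negating the noise gives training error about $4\sigma^2$, and the resulting gap $|4\sigma^2-L|$ is no larger than the true gap $L$ once $L\ge2\sigma^2$.

We show that it does not fade: the answer is $3L$. This is a lower bound for every interpolation algorithm, with no assumption of consistency, symmetry or convexity, and minimal-norm interpolation attains it in every norm (Theorem 3.1). For training error $\hat L$, the corresponding value is
$$(L-\hat L)+2\big(\sqrt L-\sqrt{\hat L}\big)^2,$$
which penalized least squares attains for every convex penalty (Theorem 3.3).

The upper bounds follow from classical Gaussian comparison. The main work is in the lower bounds, where the set of outputs is arbitrary. We obtain them from a reflection inequality for Gaussian matrices (Theorem 4.1), which we prove using tools from spin glass theory.

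## 2 Problem setting

We observe a sample $\mathbf S=(X,Y)$ of $n$ independent pairs from the following distribution $\mathcal D$.

**Setting A.** The input is $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, with $\Sigma\succ0$. The label is $y=x^\top w^*+e$, where $e\sim\mathcal N(0,\sigma^2)$ is independent of $x$ and $\sigma\ge0$.

All parameters may depend on $n$. Write $L_{\mathcal D}(w)=\mathbb E(y-x^\top w)^2$ and $L_{\mathbf S}(w)=\frac1n\|Y-Xw\|^2$. Define the affine map $v(w)=(\Sigma^{1/2}(w^*-w),\sigma)$. Then $Y-Xw=Zv(w)$ for an $n\times(p+1)$ standard Gaussian matrix $Z$, and so
$$L_{\mathcal D}(w)=\|v(w)\|^2,\qquad L_{\mathbf S}(w)=\tfrac1n\|Zv(w)\|^2.\tag{1}$$

An algorithm $\mathcal A$ is a measurable map from samples to $\mathbb R^p$. Its true generalization gap at confidence $1-\delta$ is
$$\operatorname{gap}_{\mathcal A}(n,\delta)=\min\Big\{t:\ \Pr\big(L_{\mathcal D}(\mathcal A(\mathbf S))-L_{\mathbf S}(\mathcal A(\mathbf S))>t\big)\le\delta\Big\}.$$
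Its tightest uniform convergence bound [17] is
$$\epsilon_{\mathcal A}(n,\delta)=\inf_{\mathcal S:\ \Pr(\mathbf S\in\mathcal S)\ge1-\delta}\ \ \sup_{\mathbf S,\mathbf S'\in\mathcal S}\big|L_{\mathcal D}(\mathcal A(\mathbf S'))-L_{\mathbf S}(\mathcal A(\mathbf S'))\big|.\tag{2}$$

We say that $\mathcal A$ *interpolates* if $L_{\mathbf S}(\mathcal A(\mathbf S))=0$ almost surely. Its gap is then a quantile of its risk. For $p\ge n$, a *minimal-penalty interpolator* is a measurable choice of
$$\hat w\in\operatorname*{argmin}_{w:\,Xw=Y}\Omega(w),$$
where $\Omega:\mathbb R^p\to\mathbb R$ is a nonrandom convex function with a unique global minimizer. Every norm is allowed. So is $\Omega=L_{\mathcal D}$, which gives the minimal-risk interpolator used in [25].

**Relationship to previous settings.** The junk features model is the case $\Sigma=\operatorname{diag}(I_{d_S},\frac{\lambda_n}{d_J}I_{d_J})$, with $d_J\to\infty$ and $w^*$ supported on the first block. Theorem 3.3 of [25] treats consistent, sign-symmetric interpolators in that model, for $\delta<1/2$. Negrea, Dziugaite and Roy [18] prove a related, smaller lower bound in Setting A for the minimal Euclidean norm interpolator. These are the closest earlier results.

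## 3 The tightest uniform convergence bound

### 3.1 Interpolating predictors

In this subsection, each $o(1)$ is a universal sequence depending only on $n$. Full proofs are in the appendices.

**Theorem 3.1.** *In Setting A, let $p\ge n$ and $2/n\le\delta\le1-2/n$.*

*(i) Every interpolating algorithm satisfies*
$$\epsilon_{\mathcal A}(n,\delta)\ge(3-o(1))\operatorname{gap}_{\mathcal A}(n,\delta+1/n).$$

*(ii) Every minimal-penalty interpolator satisfies*
$$\epsilon_{\mathcal A}(n,\delta)\le(3+o(1))\operatorname{gap}_{\mathcal A}(n,\delta-1/n).$$

*Proof sketch.* Normalize the vectors $v(w)$ of the typical outputs to obtain a set of unit vectors. Interpolation means that $Z/\sqrt n$ often sends one of them to zero. By Theorem 4.1, it must then send another to a vector of length nearly 2. That predictor has $L_{\mathbf S}\ge(4-o(1))L_{\mathcal D}$.

For (ii), a sublevel set of $\Omega$ that sometimes contains no interpolator has Gaussian width at most about $\sqrt n$ after normalization. Chevet's inequality then limits the stretching to $2+o(1)$. ∎

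Thus, if a minimal-penalty interpolator has risk tending to $L$ in probability, then $\epsilon_{\mathcal A}(n,\delta)\to3L$ for every fixed $\delta\in(0,1)$. In particular, the value $3\sigma^2$ of [25] is exact for their minimal-norm interpolator. Since the theorem is multiplicative, it also applies when the risk vanishes or diverges, as in noiseless problems or at the double descent peak.

We can also optimize over algorithms. Fix $\sigma>0$ and let $p/n\to\gamma\in(1,\infty)$. The minimal-risk interpolator has risk $\sigma^2+E^\top(X\Sigma^{-1}X^\top)^{-1}E$, where $E$ is the noise vector [25, proof of Proposition 4.3]. This is distributed as $\sigma^2(1+\chi^2_n/\chi^2_{p-n+1})$. Hence, for every sequence of covariances,
$$\inf_{\mathcal A\text{ interpolating}}\epsilon_{\mathcal A}(n,\delta)\longrightarrow\frac{3\sigma^2\gamma}{\gamma-1}.$$

The same constant governs the whole norm ball. In the junk features model, the additive gap over that ball diverges [25, Theorem 3.2]. The worst relative gap $|L_{\mathcal D}-L_{\mathbf S}|/L_{\mathcal D}$, however, always tends to 3.

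**Proposition 3.2.** *In Setting A with $\sigma>0$, let $\hat w$ be a minimal-penalty interpolator. With probability at least $1-3/n$,*
$$\bigg|\sup_{\Omega(w)\le\Omega(\hat w)}\frac{L_{\mathbf S}(w)}{L_{\mathcal D}(w)}-4\bigg|\le o(1).$$

### 3.2 Predictors with nonzero training error

**Theorem 3.3.** *Fix $\delta\in(0,1)$. Consider a sequence of problems in Setting A and of algorithms $\hat w=\mathcal A(\mathbf S)$. Suppose $L_{\mathcal D}(\hat w)\to L$ and $L_{\mathbf S}(\hat w)\to\hat L$ in probability, for constants $L>0$ and $0\le\hat L\le L$. Then*
$$\liminf_{n\to\infty}\epsilon_{\mathcal A}(n,\delta)\ge(L-\hat L)+2\big(\sqrt L-\sqrt{\hat L}\big)^2.\tag{3}$$
*Suppose also that $\hat L>0$ and that $\hat w$ minimizes $L_{\mathbf S}+\Omega_n$, for a nonrandom proper convex function $\Omega_n:\mathbb R^p\to\mathbb R\cup\{\infty\}$. Then $\epsilon_{\mathcal A}(n,\delta)$ converges to the right side of (3).*

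The equality case includes ridge regression, the Lasso, and least squares over any convex set. For $\hat L<L$, the ratio of the tightest bound to the true gap is
$$\frac{3-\rho}{1+\rho},\qquad\rho=\sqrt{\hat L/L}.$$
It is close to 1 when training and test errors are close, and it rises to 3 at interpolation.

## 4 A reflection inequality for Gaussian matrices

Let $Z$ be an $n\times d$ standard Gaussian matrix with rows $z_i$. For a nonempty bounded set $T\subset\mathbb R^d$, write
$$M(T)=\sup_{v\in T}\|Zv\|,\qquad m(T)=\inf_{v\in T}\|Zv\|,\qquad W(T)=\mathbb E\sup_{v\in T}z_1^\top v.$$

**Theorem 4.1.** *There is a universal sequence $\eta_n\to0$ such that, for every $d$ and every nonempty set $T$ of unit vectors in $\mathbb R^d$,*
$$\mathbb EM(T)+\mathbb Em(T)\ge(2-\eta_n)\sqrt n.$$

The constant 2 is attained asymptotically by the unit sphere of any subspace of dimension at most $n$.

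The inequalities of Chevet and Gordon [12, 13] bound both $\mathbb EM(T)-\sqrt n$ and $\sqrt n-\mathbb Em(T)$ by about $W(T)$. They do not compare these two deviations with each other. Theorem 4.1 does, and it gives the following statement about arbitrary hypothesis classes.

**Corollary 4.2.** *In Setting A, let $\mathcal H$ be a nonrandom class on which $L_{\mathcal D}>0$, and let $\rho\ge0$. Suppose that, with probability at least $1/n$, some $w\in\mathcal H$ has $L_{\mathbf S}(w)\le\rho^2L_{\mathcal D}(w)$. Then, with probability at least $1-1/n$,*
$$\sup_{w\in\mathcal H}\sqrt{\frac{L_{\mathbf S}(w)}{L_{\mathcal D}(w)}}\ge2-\rho-\eta_n-2\sqrt{\frac{2\log n}n}.$$

The main step toward Theorem 4.1 is a comparison for sets of at most exponential size. From now on, $g$ denotes a standard normal variable.

**Proposition 4.3.** *Let $f_+,f_-,f_0:\mathbb R\to\mathbb R$ be bounded and continuous, with*
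$$f_+(x)+f_-(y)\ge f_0\Big(\frac{x+y}2\Big)\quad\text{for all }x,y.$$
*Fix $C>0$. Uniformly over $d$ and nonempty sets $T$ of at most $e^{Cn}$ unit vectors,*
$$\mathbb E\max_{v\in T}\frac1n\sum_if_+(z_i^\top v)+\mathbb E\min_{v\in T}\frac1n\sum_if_-(z_i^\top v)\ge\mathbb Ef_0(g)-o(1).$$

*Proof sketch for Proposition 4.3 and Theorem 4.1.* We soften the maximum and change the objective from $-f_-$ to $f_+$ one row at a time. After a small perturbation, Panchenko's ultrametricity theorem [19] expresses the contribution of a row as the value of a control problem. In that problem, a Brownian motion is steered from its endpoint $B_1$ to $B_1+A$ at a quadratic cost. Steering it to $B_1-A$ costs the same, and the midpoint of the two outcomes is standard normal. This gives the proposition.

Truncated quadratics then give Theorem 4.1 for sets of exponential size. A general set splits into exponentially many small cells. Within a cell, $\|Zv\|$ can be raised by about the cell's Gaussian width, and cannot be lowered by more. ∎

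The ingredients of this argument have a long history. Changing one constraint at a time is in the spirit of the cavity and interpolation methods [1, 7], and the perturbation is the standard one [10, 20]. Coupling two controls is the device in Borell's proof of the Prékopa–Leindler inequality [8]. Control representations were applied to the Parisi functional in [3], and to projections of Gaussian point clouds over the full sphere in [16]. Our contribution is to reverse the control, which compares two different problems over an arbitrary set without solving either.

## 5 Discussion

The constant found in [25] is the exact price of two-sided uniform convergence for Gaussian interpolation. No interpolation algorithm can lower it, and minimizing a convex penalty never raises it.

Zhou, Sutherland and Srebro also observed that their bad predictor errs in the harmless direction, since its training error is too large. Corollary 4.2 shows that, measured by $\sqrt{L_{\mathbf S}/L_{\mathcal D}}$, this direction dominates to leading order in every hypothesis class. This helps explain why the sharp bounds of [15, 24] are one-sided.

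Our results have two limitations. First, the proof of Theorem 4.1 uses compactness and gives no explicit rate for $\eta_n$.

Second, some distributional assumption is necessary. Let $x$ be uniform on the standard basis of $\mathbb R^p$ with $p\gg n^2$, and let $y$ be an independent fair $\{0,1\}$ label. With high probability the inputs are distinct, and the minimal-norm interpolator lies in $\{0,1\}^p$. Every such vector has risk $1/2$ and training error in $[0,1]$. The tightest bound then equals the true gap. Even sub-Gaussian features can behave differently from Gaussian ones for some norms [6], and we leave open which distributions share the factor 3.

## Broader Impact

This work is theoretical. It quantifies how conservative one kind of generalization guarantee must be, and it does not recommend interpolation in practice.

## A Proofs for Section 3

We use Corollary 4.2, which is proved independently in Appendix B, and two standard facts. For a nonempty bounded set $T$, put
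$$r(T)=\sup_{v\in T}\|v\|,\qquad D(T)=\min_{\|u\|=1}\sup_{v\in T}u^\top Zv.$$

**Fact 1 (Gaussian concentration).** Each of $M(T)$, $m(T)$ and $D(T)$ is an $r(T)$-Lipschitz function of $Z$. Each therefore has variance at most $r(T)^2$, and exceeds its mean by more than $t\,r(T)$ with probability at most $e^{-t^2/2}$. The same bound holds below the mean.

In particular, if one of these variables is at most $a$ with probability at least $\pi$, then its mean is at most $a+r(T)\sqrt{2\log(1/\pi)}$.

**Fact 2 (Chevet and Gordon; see [12]).**
$$\mathbb EM(T)\le W(T)+r(T)\sqrt n,\qquad\mathbb ED(T)\ge W(T)-r(T)\sqrt n.$$

### A.1 Interpolating predictors

The next lemma uses the familiar combination of convex separation and Gordon's inequality; compare [2, 22].

**Lemma A.1.** *Let $\hat w$ be a minimal-penalty interpolator, and let $B$ be the smallest number with $\Pr(\Omega(\hat w)>B)\le\frac1{2n}$. Put $c_n=2+2\sqrt{2\log(2n)/n}$. With probability at least $1-\frac1{2n}$,*
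$$L_{\mathbf S}(w)\le c_n^2L_{\mathcal D}(w)\quad\text{for all }w\text{ with }\Omega(w)\le B.\tag{4}$$

*Proof.* Predictors with $v(w)=0$ satisfy (4) trivially. Let
$$T=\{v(w)/\|v(w)\|:\ \Omega(w)\le B,\ v(w)\ne0\},$$
which we may assume is nonempty. We claim that $W(T)\le\sqrt n+\sqrt{2\log(2n)}$.

If $B=\min\Omega$, then $T$ is a single point and $W(T)=0$. Otherwise, $\{\Omega\le B\}$ is the closure of the nonempty convex set $\{\Omega<B\}$.

The event $\Omega(\hat w)\ge B$ has probability at least $\frac1{2n}$. On this event, the convex set $\{Zv(w):\Omega(w)<B\}$ omits the origin. Some unit vector $u$ therefore satisfies $u^\top Zv(w)\le0$ whenever $\Omega(w)<B$, and by continuity whenever $\Omega(w)\le B$. Thus $D(T)\le0$ on this event.

Fact 1 gives $\mathbb ED(T)\le\sqrt{2\log(2n)}$, and Fact 2 gives the claim. Applying both facts to $M(T)$ now shows that $M(T)\le c_n\sqrt n$ with probability at least $1-\frac1{2n}$. By (1), this is (4). ∎

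**Proof of Theorem 3.1.** (i) Let $q=\operatorname{gap}_{\mathcal A}(n,\delta+1/n)$; we may assume $q>0$. By the definition of the quantile,
$$\Pr\big(L_{\mathcal D}(\mathcal A(\mathbf S))\ge q\big)\ge\delta+1/n.$$
Take any $\mathcal S$ of probability at least $1-\delta$, and set
$$\mathcal H=\{\mathcal A(\mathbf S'):\ \mathbf S'\in\mathcal S,\ L_{\mathcal D}(\mathcal A(\mathbf S'))\ge q\}.$$
This class contains an interpolator with probability at least $1/n$, so Corollary 4.2 applies with $\rho=0$. Its conclusion fails with probability at most $1/n$, while $\mathcal S$ has probability at least $2/n$. Hence some $\mathbf S\in\mathcal S$ satisfies $\sup_{\mathcal H}L_{\mathbf S}/L_{\mathcal D}\ge4-o(1)$. Since $L_{\mathcal D}\ge q$ on $\mathcal H$, the supremum in (2) is at least $(3-o(1))q$.

(ii) Let $q=\operatorname{gap}_{\mathcal A}(n,\delta-1/n)$. Let $\mathcal S$ be the set of samples on which (4) holds, $\Omega(\hat w)\le B$, and $L_{\mathcal D}(\hat w)\le q$. It has probability at least $1-\delta$. For $\mathbf S,\mathbf S'\in\mathcal S$ and $w=\mathcal A(\mathbf S')$,
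$$-q\le L_{\mathbf S}(w)-L_{\mathcal D}(w)\le(c_n^2-1)q.$$
Since $c_n\ge2$ and $c_n\to2$, the result follows. ∎

**Proof of Proposition 3.2.** By Lemma A.1, the supremum is at most $c_n^2$ with probability at least $1-1/n$.

For the lower bound, let $B'$ be the smallest number with $\Pr(\Omega(\hat w)\le B')\ge1/n$. Corollary 4.2 applies to the class $\{\Omega\le B'\}$ with $\rho=0$. This class is contained in $\{\Omega\le\Omega(\hat w)\}$ with probability at least $1-1/n$. A union bound finishes the proof. ∎

### A.2 Nonzero training error

**Proof of Theorem 3.3.** The right side of (3) equals $(2\sqrt L-\sqrt{\hat L})^2-L$. Choose $t_n\to0$ so that the event
$$\mathcal E_n=\big\{|L_{\mathcal D}(\hat w)-L|\le t_n,\ |L_{\mathbf S}(\hat w)-\hat L|\le t_n\big\}$$
has probability tending to one.

*Lower bound.* Given $\mathcal S$ of probability at least $1-\delta$, let $\mathcal H=\mathcal A(\mathcal S\cap\mathcal E_n)$. For large $n$, Corollary 4.2 applies with $\rho^2=(\hat L+t_n)/(L-t_n)$. Every member of $\mathcal H$ has risk within $t_n$ of $L$. Therefore some $\mathbf S\in\mathcal S$ satisfies
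$$\sup_{w\in\mathcal H}\big(L_{\mathbf S}(w)-L_{\mathcal D}(w)\big)\ge\big(2\sqrt L-\sqrt{\hat L}\big)^2-L-o(1).$$
The error term does not depend on $\mathcal S$, which proves (3).

*Upper bound.* Choose $B$ with $\Pr(\Omega_n(\hat w)>B)\le\delta/2\le\Pr(\Omega_n(\hat w)\ge B)$. Define
$$K=\{v(w):\ \Omega_n(w)\le B,\ L_{\mathcal D}(w)\le L+t_n\}.$$
This set is convex, has $r(K)\le\sqrt{L+t_n}$, and is nonempty for large $n$.

The event $\mathcal E_n\cap\{\Omega_n(\hat w)\ge B\}$ has probability at least $\delta/4$ for large $n$. On it, optimality of $\hat w$ gives $L_{\mathbf S}(w)\ge\hat L-t_n$ whenever $\Omega_n(w)\le B$. Thus
$$m(K)\ge\sqrt{n(\hat L-t_n)}>0.$$
Let $y_0$ be the point of the closure of $ZK$ nearest to the origin. Taking $u=-y_0/\|y_0\|$ shows that $D(K)\le-m(K)$ on the same event.

Facts 1 and 2 now give
$$W(K)\le\sqrt n\big(\sqrt L-\sqrt{\hat L}+o(1)\big),\qquad\mathbb Em(K)\ge\sqrt n\big(\sqrt{\hat L}-o(1)\big).$$
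Applying them again, with probability tending to one, every $w$ with $v(w)\in K$ satisfies
$$\hat L-o(1)\le L_{\mathbf S}(w)\le\big(2\sqrt L-\sqrt{\hat L}\big)^2+o(1).$$

Let $\mathcal S$ be the intersection of this event with $\mathcal E_n$ and $\{\Omega_n(\hat w)\le B\}$. It has probability at least $1-\delta$ for large $n$. Its outputs satisfy $v(w)\in K$ and $|L_{\mathcal D}(w)-L|\le t_n$. Since $L-\hat L$ is at most the right side of (3), this choice of $\mathcal S$ gives the matching upper bound. ∎

## B Proofs for Section 4

### B.1 Cited results

For bounded continuous $\psi$, $\zeta>0$ and $s\ge0$, define
$$(\mathcal T_{\zeta,s}\psi)(x)=\frac1\zeta\log\mathbb Ee^{\zeta\psi(x+\sqrt sg)},\qquad(\mathcal P_s\psi)(x)=\mathbb E\psi(x+\sqrt sg).$$

**Fact 3 (Boué–Dupuis formula [9]; also [8]).** For a standard Brownian motion $(B_t)$,
$$(\mathcal T_{\zeta,s}\psi)(x)=\sup_a\mathbb E\Big[\psi\Big(x+B_s+\int_0^sa_t\,dt\Big)-\frac1{2\zeta}\int_0^sa_t^2\,dt\Big].$$
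The supremum is over progressively measurable processes with $\mathbb E\int_0^sa_t^2\,dt<\infty$.

An *overlap array* is a random positive semidefinite array $R=(R_{\ell\ell'})_{\ell,\ell'\ge1}$ with unit diagonal, whose law is invariant under finite permutations of the indices. For $k\ge2$, $j\ge1$ and a monomial $F$ in $(R_{\ell\ell'})_{\ell<\ell'\le k}$, put
$$\Delta_{k,j,F}=\Big|k\,\mathbb E[FR_{1,k+1}^j]-\mathbb E[F]\,\mathbb E[R_{12}^j]-\sum_{\ell=2}^k\mathbb E[FR_{1\ell}^j]\Big|.$$
List these countably many numbers as $\Delta_1,\Delta_2,\ldots$ in a fixed order, and let $\Delta(R)=\sum_i2^{-i}\min(1,\Delta_i)$. The condition $\Delta(R)=0$ is the family of *Ghirlanda–Guerra identities*.

Given $0<\zeta_1<\dots<\zeta_r<1$, the *Ruelle probability cascade* is a random probability vector $(\pi_\alpha)_{\alpha\in\mathbb N^r}$ [20, Section 2.3]. Fix also $0=q_0<q_1<\dots<q_r\le1$, and let $\alpha\wedge\alpha'$ be the length of the longest common prefix of $\alpha$ and $\alpha'$. The cascade's overlap array is obtained by sampling $\alpha^1,\alpha^2,\ldots$ independently from $\pi$ and setting $R_{\ell\ell'}=q_{\alpha^\ell\wedge\alpha^{\ell'}}$ for $\ell\ne\ell'$. We need only two properties of cascades.

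**Fact 4 ([20, Theorem 2.9]).** Let $(z_\alpha)$ be a centered Gaussian process with covariance $q_{\alpha\wedge\alpha'}$, independent of $\pi$. For bounded continuous $\varphi$,
$$\mathbb E\log\sum_\alpha\pi_\alpha e^{\varphi(z_\alpha)}=(\mathcal T_{\zeta_1,q_1-q_0}\cdots\mathcal T_{\zeta_r,q_r-q_{r-1}}\varphi)(0).$$

**Fact 5 ([19]; [20, Theorems 1.7 and 2.13–2.17]).** Every overlap array satisfying the Ghirlanda–Guerra identities is a limit, in finite-dimensional distributions, of overlap arrays of cascades.

Finally, we use Talagrand's majorizing measure theorem.

**Fact 6 ([21, Theorem 2.4.1]).** There is a universal constant $C_0$ with the following property. Every finite $T\subset\mathbb R^d$ has partitions $\mathcal Q_0,\mathcal Q_1,\ldots$ with $|\mathcal Q_k|\le2^{2^k}$ and
$$\sum_{k\ge0}2^{k/2}\operatorname{diam}Q_k(v)\le C_0W(T)\quad\text{for all }v\in T,$$
where $Q_k(v)$ is the cell of $\mathcal Q_k$ containing $v$.

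### B.2 The contribution of one row

Call a triple $(\psi_+,\psi_-,\chi)$ of bounded continuous functions *admissible* if
$$\psi_+(x)-\psi_-(y)\ge\chi\Big(\frac{x+y}2\Big)\quad\text{for all }x,y.$$

**Lemma B.1.** *If $(\psi_+,\psi_-,\chi)$ is admissible, then so is $(\mathcal T_{\zeta,s}\psi_+,\mathcal T_{\zeta,s}\psi_-,\mathcal P_s\chi)$.*

*Proof.* Boundedness and continuity are preserved. Take any control $a$ in Fact 3, and write $A=\int_0^sa_t\,dt$ and $c=\frac1{2\zeta}\mathbb E\int_0^sa_t^2\,dt$. The control $-a$ has the same cost, so
$$
\begin{aligned}
(\mathcal T_{\zeta,s}\psi_+)(x)&\ge\mathbb E\psi_+(x+B_s-A)-c\\
&\ge\mathbb E\psi_-(y+B_s+A)-c+\mathbb E\chi\Big(\frac{x+y}2+B_s\Big).
\end{aligned}
$$
Now take the supremum over $a$. ∎

Let $G$ be a random probability measure on a finite set of unit vectors. Sampling $v^1,v^2,\ldots$ independently from $G$ gives an overlap array $R^G_{\ell\ell'}=(v^\ell)^\top v^{\ell'}$. Write $\langle\cdot\rangle$ for the average over these samples given $G$. For a standard Gaussian vector $z$ independent of $G$, define
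$$\Phi_G(\psi)=\mathbb E\log\big\langle e^{\psi(z^\top v)}\big\rangle.$$

**Lemma B.2.** *Fix an admissible triple and $\varepsilon>0$. There is $\varepsilon'>0$ such that, in every dimension,*
$$\Delta(R^G)\le\varepsilon'\quad\Longrightarrow\quad\Phi_G(\psi_+)-\Phi_G(\psi_-)\ge\mathbb E\chi(g)-\varepsilon.$$

*Proof.* Suppose not, and take measures $G_N$ violating the conclusion with $\Delta(R^{G_N})\to0$. Overlaps lie in $[-1,1]$, so along a subsequence the arrays converge in distribution to an overlap array $R$ with $\Delta(R)=0$. By Fact 5, some sequence of cascades has overlap arrays with the same limit.

For bounded continuous $\psi$, associate with a measure $G$ and with a cascade the respective variables
$$U=\big\langle e^{\psi(z^\top v)}\big\rangle,\qquad U=\sum_\alpha\pi_\alpha\,\mathbb E_ge^{\psi(z_\alpha+\sqrt{1-q_r}\,g)}.$$
In both cases,
$$\mathbb EU^k=\mathbb E\prod_{\ell=1}^ke^{\psi(x_\ell)},$$
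where, given the overlap array, $(x_\ell)$ is centered Gaussian with that array as its covariance. The conditional expectation of the product is a bounded continuous function of the overlaps. Hence every moment of $U$ has the same limit along the two sequences.

All these variables lie in $[e^{-\|\psi\|_\infty},e^{\|\psi\|_\infty}]$. Approximating the logarithm uniformly by polynomials on this interval shows that $\mathbb E\log U$ also has the same limit along both sequences.

For a cascade, Fact 4 gives
$$\mathbb E\log U=(\mathcal T_{\zeta_1,q_1-q_0}\cdots\mathcal T_{\zeta_r,q_r-q_{r-1}}\mathcal T_{1,1-q_r}\psi)(0).$$
Apply Lemma B.1 once for each operator, and evaluate at $x=y=0$. The variances sum to one, so the value for $\psi_+$ minus the value for $\psi_-$ is at least $(\mathcal P_1\chi)(0)=\mathbb E\chi(g)$. Passing to the limit contradicts the choice of $G_N$. ∎

### B.3 Replacing the rows

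**Proof of Proposition 4.3.** Fix $\beta>0$. The triple $(\psi_+,\psi_-,\chi)=(\beta f_+,-\beta f_-,\beta f_0)$ is admissible.

Let $\xi_1,\xi_2,\ldots$ be centered Gaussian processes on $T$ with $\mathbb E\xi_j(v)\xi_j(v')=(v^\top v')^j$. Let $\theta_1,\theta_2,\ldots$ be uniform on $[1,2]$. Take all of these independent of each other and of $Z$, and set
$$\xi(v)=n^{3/8}\sum_{j\ge1}2^{-j}\theta_j\xi_j(v).$$
Below, $\mathbb E$ holds $\theta$ fixed and $\mathbb E_\theta$ averages over it. For $0\le i\le n$, define
$$\Lambda_i=\mathbb E_\theta\mathbb E\log\sum_{v\in T}\exp\Big(\sum_{l\le i}\psi_+(z_l^\top v)+\sum_{l>i}\psi_-(z_l^\top v)+\xi(v)\Big).$$

For $i\ge1$, let $G_i$ be the probability measure on $T$ proportional to this exponential with the term $l=i$ removed. It is independent of $z_i$, so
$$\Lambda_i-\Lambda_{i-1}=\mathbb E_\theta\big[\Phi_{G_i}(\psi_+)-\Phi_{G_i}(\psi_-)\big].\tag{5}$$

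*Step 1: the Ghirlanda–Guerra identities.* We show that
$$\mathbb E_\theta\Delta(R^{G_i})\to0\quad\text{uniformly in }i\text{ and }T.\tag{6}$$
This is the usual perturbation argument [20, Section 3.2], which we include to check the uniformity.

Fix $j$ and all the $\theta_{j'}$ with $j'\ne j$. Put $s=2^{-j}n^{3/8}$, so that the coefficient $t=s\theta_j$ of $\xi_j$ is uniform on $[s,2s]$. For $t\in[0,3s]$, let $\phi(t)$ be the logarithm of the normalizing constant of $G_i$, and let $\bar\phi=\mathbb E\phi$. Both functions are convex.

Changing one row changes $\phi(t)$ by a bounded amount. Given the rows, the Gaussian Poincaré inequality bounds the variance of $\phi(t)$ by $\max_v\operatorname{Var}\xi(v)\le3n^{3/4}$. The Efron–Stein inequality therefore gives
$$\mathbb E|\phi(t)-\bar\phi(t)|\le C_1\sqrt n,$$
where $C_1$ depends only on $\psi_\pm$.

Gaussian integration by parts gives
$$\bar\phi'(t)=\mathbb E\langle\xi_j\rangle=t\big(1-\mathbb E\langle R_{12}^j\rangle\big)\in[0,2t].$$
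Also, $\bar\phi''(t)=\mathbb E\langle(\xi_j-\langle\xi_j\rangle)^2\rangle$. The average of this variance over $t\in[s,2s]$ is thus at most 4.

For $0<h\le s$, convexity gives
$$|\phi'(t)-\bar\phi'(t)|\le\bar\phi'(t+h)-\bar\phi'(t-h)+\frac1h\sum_{u\in\{t-h,t,t+h\}}|\phi(u)-\bar\phi(u)|.$$
After taking expectations and averaging over $t\in[s,2s]$, the right side is at most $12h+3C_1\sqrt n/h$. Choose $h=n^{1/4}$, which is at most $s$ for large $n$. Since $\phi'=\langle\xi_j\rangle$, the two estimates together give
$$\mathbb E_\theta\mathbb E\big\langle|\xi_j-\mathbb E\langle\xi_j\rangle|\big\rangle=O(n^{1/4}).\tag{7}$$

For a monomial $F$ in the overlaps of $v^1,\dots,v^k$, another integration by parts gives
$$\mathbb E\langle F\xi_j(v^1)\rangle=t\,\mathbb E\Big\langle F\Big(1+\sum_{\ell=2}^kR_{1\ell}^j-kR_{1,k+1}^j\Big)\Big\rangle.$$
Subtracting $\mathbb E\langle F\rangle\,\mathbb E\langle\xi_j\rangle$ and using $|F|\le1$, we obtain
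$$t\,\Delta_{k,j,F}\le\mathbb E\big\langle|\xi_j-\mathbb E\langle\xi_j\rangle|\big\rangle.$$
By (7), $\mathbb E_\theta\Delta_{k,j,F}=O(2^jn^{-1/8})$ for each fixed $j$. No constant depends on $i$ or $T$, so (6) follows.

*Step 2: summing the increments.* The integrand in (5) is bounded. Lemma B.2, (6) and Markov's inequality therefore give
$$\Lambda_i-\Lambda_{i-1}\ge\beta\,\mathbb Ef_0(g)-o(1),\tag{8}$$
uniformly in $i$ and $T$.

Applying Jensen's inequality to $\xi$, and then bounding the sum by $|T|$ times its largest term, gives
$$\Lambda_n\le\beta\,\mathbb E\max_{v\in T}\sum_lf_+(z_l^\top v)+Cn+n^{3/4}.$$
For $\Lambda_0$, keep only a term minimizing $\sum_lf_-(z_l^\top v)$. This minimizer is independent of $\xi$, so
$$\Lambda_0\ge-\beta\,\mathbb E\min_{v\in T}\sum_lf_-(z_l^\top v).$$
Summing (8) and dividing by $\beta n$ proves the proposition with an additional error $C/\beta$. Let $n\to\infty$ and then $\beta\to\infty$. ∎

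**Lemma B.3.** *For each fixed $C$, uniformly over nonempty sets $T$ of at most $e^{Cn}$ unit vectors,*
$$\mathbb EM(T)+\mathbb Em(T)\ge(2-o(1))\sqrt n.$$

*Proof.* Otherwise, along some sequence, $\mathbb EM/\sqrt n\to a_0$ and $\mathbb Em/\sqrt n\to b_0$ with $a_0+b_0<2$. By Fact 1, $\mathbb EM^2/n\to a_0^2$ and $\mathbb Em^2/n\to b_0^2$.

Choose $a>a_0$ and $b>b_0$ with $a+b<2$. For $H>0$, set
$$f_+(x)=\min\Big(\frac{x^2}a,H\Big),\qquad f_-(y)=\min\Big(\frac{y^2}b,H\Big),\qquad f_0(u)=\min\Big(\frac{4u^2}{a+b},H\Big).$$
These satisfy the hypothesis of Proposition 4.3, because $x^2/a+y^2/b\ge(x+y)^2/(a+b)$. Hence
$$a+b\ge\frac{a_0^2}a+\frac{b_0^2}b\ge\mathbb E\min\Big(\frac{4g^2}{a+b},H\Big).$$
Letting $H\to\infty$ gives $(a+b)^2\ge4$, a contradiction. ∎

### B.4 Arbitrary sets

**Proof of Theorem 4.1.** By approximating $T$ with finite nets at fixed $n$ and $d$, it suffices to treat finite sets, provided the bound does not depend on their size. Since $\mathbb EM(T)\ge W(T)$, we may also assume $W(T)\le2\sqrt n$.

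Fix an integer $N$, and put $\tau=2C_0/N$ and $k_0=\lceil\log_2n\rceil$. Take the partitions from Fact 6. For $k_0\le k<k_0+N$, call a cell $Q\in\mathcal Q_k$ *good* if
$$2^{k/2}\operatorname{diam}Q\le\tau\sqrt n.$$
By the pigeonhole principle, the good cells cover $T$. Each has diameter at most $\tau$. There are at most $N2^{2^Nn}\le e^{Cn}$ of them, where $C$ depends only on $N$.

Choose a point $v_Q$ in each good cell. Gaussian width is translation invariant, so Fact 2 gives
$$\mathbb EM(Q-v_Q)\le W(Q)+\tau\sqrt n,\qquad\mathbb ED(Q-v_Q)\ge W(Q)-\tau\sqrt n.$$
For a good cell at level $k$, Fact 1 bounds the probability of a one-sided deviation of $2\tau\sqrt n$ in either variable by $e^{-2\cdot2^k}$. A union bound shows that, with probability at least $1-2Ne^{-n}$, all good cells satisfy
$$M(Q-v_Q)\le W(Q)+3\tau\sqrt n,\qquad D(Q-v_Q)\ge W(Q)-3\tau\sqrt n.$$

On this event, the triangle inequality gives
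$$m(Q)\ge\|Zv_Q\|-W(Q)-3\tau\sqrt n.\tag{9}$$
Testing against a unit vector $u$ with $u^\top Zv_Q=\|Zv_Q\|$ gives
$$M(Q)\ge\|Zv_Q\|+D(Q-v_Q)\ge\|Zv_Q\|+W(Q)-3\tau\sqrt n.\tag{10}$$

Group the good cells by the integer $j=\lfloor W(Q)/(\tau\sqrt n)\rfloor$, which lies in $[0,2/\tau]$. Let $T_j$ be the set of points $v_Q$ in group $j$. The number of groups is bounded. So, by Lemma B.3 and Fact 1, with probability $1-o(1)$ every nonempty group satisfies
$$M(T_j)+m(T_j)\ge(2-\tau)\sqrt n.\tag{11}$$

Suppose (9)–(11) all hold. Take a good cell containing a minimizer of $\|Zv\|$ over $T$, and let $j$ be its group. Applying (9) to that cell, and (10) to every cell in the group, gives
$$m(T)\ge m(T_j)-(j+4)\tau\sqrt n,\qquad M(T)\ge M(T_j)+(j-3)\tau\sqrt n.$$
With (11), these yield $M(T)+m(T)\ge(2-8\tau)\sqrt n$.

The failure probability tends to zero uniformly in $T$ and $d$, and $M(T)+m(T)\ge0$ always. Therefore
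$$\liminf_{n\to\infty}\ \inf_{d,T}\frac{\mathbb EM(T)+\mathbb Em(T)}{\sqrt n}\ge2-8\tau.$$
Letting $N\to\infty$ completes the proof. ∎

**Proof of Corollary 4.2.** Let $T=\{v(w)/\|v(w)\|:w\in\mathcal H\}$. By (1), $m(T)\le\rho\sqrt n$ with probability at least $1/n$. Fact 1 gives $\mathbb Em(T)\le\rho\sqrt n+\sqrt{2\log n}$, so Theorem 4.1 gives
$$\mathbb EM(T)\ge(2-\rho-\eta_n)\sqrt n-\sqrt{2\log n}.$$
By Fact 1 again, $M(T)\ge\mathbb EM(T)-\sqrt{2\log n}$ with probability at least $1-1/n$. Finally, (1) identifies $M(T)/\sqrt n$ with $\sup_{w\in\mathcal H}\sqrt{L_{\mathbf S}(w)/L_{\mathcal D}(w)}$. ∎
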